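# THE NUMBER OF MINIMUM k-CUTS IN A HYPERGRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for every fixed $k$, a weighted hypergraph on $n$ vertices has $O(n^k)$ minimum $k$-cut-sets, whatever the sizes of its hyperedges. The previous bound was $O(n^{2k-2})$, and a cycle shows that the exponent $k$ is optimal. The proof leads to a randomized algorithm that lists all these cut-sets in $O(n^{k+3}p\log^2p)$ operations, where $p$ is the size of the hypergraph. For hyperedges of bounded size, we also show that only $O(n^{\lfloor\alpha k\rfloor})$ partitions cost at most a fixed multiple $\alpha$ of a positive minimum $k$-cut value. Finally, we show that the triple submodular inequality suffices for the bound $O(n^{\lfloor2\alpha\rfloor})$ on the number of near-minimizers of a symmetric submodular function.

## 1. Introduction

One way to prove that a cut problem has few optimal solutions is to show that each of them is specified by a few vertices. Goemans and Ramakrishnan [8] proved that two elements specify any nontrivial minimal minimizer of a submodular function over a parity family. By a similar argument they recovered the theorem of Nagamochi, Nishimura and Ibaraki [14] that a graph has at most $\binom n2$ cuts of value less than $4/3$ times the minimum. Fixing a few terminals is also the basis of the deterministic algorithms for minimum $k$-cuts in hypergraphs [1, 2].

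How many vertices' worth of information does a minimum $k$-cut carry? A cycle has $\binom nk$ minimum $k$-cuts, so the answer is at least $k$. For graphs this is the right exponent [9]. For hypergraphs, the best upper bound known to us is $O(n^{2k-2})$, due to Chandrasekaran, Xu and Yu [3].

We close this gap. Contraction arguments usually measure a hypergraph by its number of vertices, and this loses a factor of almost two in the exponent. We measure it instead by the expected number of vertices left after a long random contraction. This quantity satisfies an almost tight inequality for hyperedges of all sizes. In an extremal hypergraph, the inequality forces most minimum $k$-cuts to nearly agree on the large hyperedges, which can then be deleted.

Section 2 states the results, and Section 3 compares them with earlier work. The counting theorems are proved in Section 4 and the algorithm is given in Section 5. Section 6 returns to the setting of [8] and extends its count of approximately minimum cuts to every fixed ratio.

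## 2. Definitions, Preliminaries and Results

Fix an integer $k\ge2$. A *hypergraph* $G=(V,E,w)$ has $n$ vertices and positive weights $w_e$ on its hyperedges. Its *size* is $p=n+\sum_e|e|$, and its *rank* is $\max_e|e|$.

For a partition $P$ of $V$ into nonempty parts, the *cut-set* $\delta(P)$ consists of the hyperedges meeting at least two parts. The *cost* of $P$ is $w(\delta(P))$. For $S\subseteq V$, we write $\delta(S)$ for the hyperedges meeting both $S$ and $V\setminus S$, and call $w(\delta(S))$ the *degree* of $S$.

For $n\ge k$, let $\lambda_k$ be the least cost of a partition into $k$ parts. The cut-set of such an optimal partition is a *minimum $k$-cut-set*. We count cut-sets because a single hyperedge containing all vertices makes every $k$-partition optimal.

**Theorem 1.** *For every fixed $k$, a hypergraph on $n$ vertices has $O(n^k)$ minimum $k$-cut-sets.*

The proof passes through the following result.

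**Theorem 2.** *Fix $k$, $r$ and $\alpha\ge1$. In a hypergraph of rank at most $r$ with $\lambda_k>0$, the number of partitions, into any number of parts, of cost at most $\alpha\lambda_k$ is $O(n^{\lfloor\alpha k\rfloor})$.*

Cutting a cycle into arcs shows that both exponents are optimal. For $\alpha>1$ the rank must be bounded: consider one hyperedge containing all vertices together with a very light complete graph.

**Theorem 3.** *For every fixed $k$, there is a randomized algorithm that lists all minimum $k$-cut-sets of a hypergraph with probability at least $1-1/n$, using $O(n^{k+3}p\log^2p)$ operations. Arithmetic on real numbers and drawing a random number count as single operations.*

The implied constants depend on the fixed parameters. They are large, and we do not optimize them.

Call a hypergraph *$\lambda$-robust* if all its $k$-partitions cost at least $\lambda$. Deleting a set $H$ of hyperedges leaves it $(\lambda-w(H))$-robust.

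A *contraction* $\Gamma$ of $G$ is obtained by identifying vertices and discarding hyperedges that shrink to one vertex. Contraction preserves robustness. We write $m$ for the number of vertices of $\Gamma$, measure $|e|$ in $\Gamma$, and let $\Gamma/e$ be the result of identifying the vertices of $e$. A partition *survives* in $\Gamma$ if no two vertices from different parts have been identified. The surviving members of a family $\mathscr P$ form the family $\mathscr P(\Gamma)$.

In a 1-robust hypergraph with $m\ge k$ vertices, any $k-1$ vertices have total degree at least 1. Hence
$$\sum_e w_e|e|\ge m/k. \tag{1}$$
Similarly, let $S_1,\dots,S_u$ be disjoint nonempty vertex sets, and draw $k-1$ indices independently and uniformly. If $u\ge k$, distinct indices give a $k$-partition. So, for every $u\ge1$,
$$\mathbf E\,w\big(\delta(S_{i_1})\cup\dots\cup\delta(S_{i_{k-1}})\big)\ge1-k^2/u. \tag{2}$$

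Finally, put $\varphi_j(x)=1-(1-x)^j$. For $j\ge1$ this function is increasing and concave on $[0,1]$, and $x\le\varphi_j(x)\le jx$.

## 3. Previous Work and Applications

For graphs, Karger and Stein [12] bounded the number of minimum $k$-cuts by $O(n^{2k-2})$. Gupta, Harris, Lee and Li [9] improved this to $O(n^k)$, and obtained $O(n^{\alpha k})$ for cuts within a factor $\alpha$ of the minimum. Cong and Xu [5] sharpened the exponent to $\lfloor\alpha k\rfloor$ and also treated strict thresholds. Thus the case $r=2$ of Theorem 2 is known. For $k=r=2$ it is due to Karger [11], following work of Henzinger and Williamson [10] on $\alpha<3/2$. Recent algorithms for graphs appear in [16].

For hypergraphs, Theorem 1 was known when $k=2$ [4, 7]. For general $k$, the bound $O(n^{2k-2})$ comes from the contraction algorithm of [3]. Fox, Panigrahi and Zhang [6] improved its running time to $\tilde O(|E|\,n^{2k-2})$. Theorem 3 halves the coefficient of $k$ in the exponent, and is faster for $k\ge7$.

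In rank $r$, Kogan and Krauthgamer [13] bounded the number of cuts within a half-integral factor $\alpha$ of the minimum by $O(2^{\alpha r}n^{2\alpha})$. Theorem 2 shows that, for fixed $r$, the exponent does not increase between half-integers. In particular, there are $O(n^2)$ such cuts for every fixed $\alpha<3/2$.

We borrow several ideas. Contraction in continuous time comes from [9], as does the strategy of assembling too cheap a $k$-cut from a large family of cheap sets. Damping a hyperedge by the probability that it misses $k-1$ random vertices comes from [3].

## 4. Proofs

### 4.1. Random contraction

Give each hyperedge $e$ of a hypergraph $\Gamma$ an independent Poisson number of *marks*, with mean $tw_e$. By *components* we mean the connected components formed by the marked hyperedges. Let $m_t$ be their number, and let $|e|_t$ be the number of them that meet $e$. Put
$$M=M(t)=\mathbf E\,m_t,\qquad x_e=\mathbf E(|e|_t-1)/M .$$
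A new mark on $e$ lowers $m_t$ by $|e|_t-1$. Therefore
$$-M'(t)=\sum_e w_e\,\mathbf E(|e|_t-1)=M\sum_e w_ex_e , \tag{3}$$
and this quantity is nonincreasing in $t$.

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there are $t_0,\xi>0$ with the following property. Let $\Gamma$ be 1-robust, let $t\ge t_0$, and suppose that $M\ge1/\xi$. Then every set $Q$ of hyperedges with $w(Q)\le\xi M$ satisfies*
$$\sum_{e\notin Q}w_e\varphi_k(x_e)+\sum_{e\in Q}w_e\varphi_{k-1}(x_e)\ge1-\varepsilon .$$

**Proof.** Call the left side $\Phi$. We may assume $\Phi<1$, so that $\sum_e w_ex_e<1$. Put $\beta=\varepsilon/4$. Choose an integer $R>(k^2+k+2)/\beta$, and then a multiple $h$ of $k$ with $h>(k^2+2kR^2)/\beta$.

Let $\sigma_e\in[0,k]$ be the derivative at $x_e$ of the function applied to $x_e$ in $\Phi$. Put $\iota=\Phi-\sum_e w_e\sigma_ex_e\ge0$. A concave function lies below its tangents, so
$$\iota+\sum_e w_e\sigma_ez_e\ge\sum_e w_e\varphi_{k-1}(z_e)\qquad\text{for all }z\in[0,1]^E. \tag{4}$$
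The numbers $\iota$ and $\sigma_e$ do not depend on the marks.

A *cell* is a set $J$ of between 2 and $R$ components, each of degree at most $R$. Its *weight* is the total weight of the hyperedges that meet exactly the components in $J$. Let $Z$ be the union of these components. A hyperedge is *inner* if it lies in $Z$, and *outer* if it belongs to $\delta(Z)$. The outer hyperedges weigh at most $R^2$.

Let $T\in J$, and let $S$ be a nonempty union of other members of $J$. Let $I$ be the set of inner hyperedges in $\delta(S)$, and let $B$ be the set of outer hyperedges meeting both $S$ and $T$. Define
$$v(S,T)=\iota+k\,w(I)+\sum_{e\in B}w_e\sigma_e .$$
The cell is *good* if some $T\in J$ satisfies $v(S,T)\ge1-\beta$ for all such $S$. Otherwise it is *bad*.

**Claim 4.1.** *The expected total weight of the bad cells is at most $h^2M/t$.*

**Proof.** Call a mark *bad* if, once it is erased, the components meeting its hyperedge form a bad cell. A Poisson variable $N$ of mean $\theta$ satisfies $\mathbf E[Ng(N-1)]=\theta\,\mathbf E\,g(N)$. Hence the expected number of bad marks is $t$ times the expectation in the claim. It suffices to prove that no component contains more than $h^2$ bad marks.

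Suppose that a component $Z$ does, and fix a root vertex in $Z$. Erasing a bad mark $i$ splits $Z$ into a bad cell. Let $T_i$ be the member containing the root, and choose $S_i$ with $v(S_i,T_i)<1-\beta$. Let $I_i$ and $B_i$ be the corresponding sets of hyperedges. All these cells have the same inner and outer hyperedges.

For two distinct bad marks, after possibly exchanging $i$ and $j$, we have
$$Z\setminus T_j\subsetneq S_i\qquad\text{or}\qquad S_i\subseteq T_j . \tag{5}$$
To see this, consider the incidence graph of the vertices and marks of $Z$. If each of the two marks is on the root side of the other, the second alternative holds. Otherwise we may suppose that $j$ lies in a piece $K$ that the removal of $i$ separates from the root. After $j$ is removed, everything outside $K$ remains connected to the root, and so does a neighbour of $i$ in $K$. Thus $Z\setminus T_j$ is a proper subset of the vertex set of $K$. That vertex set is either contained in $S_i$ or disjoint from it, which gives (5).

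The sets $S_i$ are therefore distinct, and any two are nested or disjoint. So $h$ of them are pairwise disjoint, or $h$ of them form a chain.

*Case 1. $S_1,\dots,S_h$ are disjoint.* Write $\delta(S_i)=I_i\cup B_i\cup X_i$, where $X_i$ consists of the outer hyperedges that meet $S_i$ and miss $T_i$. By (5), the sets $X_i$ are disjoint. Let $z_e$ be the fraction of indices $i$ with $e\in B_i$. From (2) and (4),
$$1-\frac{k^2}h\le\frac kh\sum_i w(I_i)+\sum_e w_e\varphi_{k-1}(z_e)+\frac{kR^2}h\le\frac1h\sum_i v(S_i,T_i)+\frac{kR^2}h .$$
This contradicts the choice of $h$.

*Case 2. $S_1\supsetneq\dots\supsetneq S_h$.* Divide the indices into $h/k$ blocks of $k$ consecutive ones. The *window* of a block $\{a,\dots,c\}$ is $S_a\setminus S_c$. An outer hyperedge is *exceptional* for the block if it meets the window but misses $S_c$ or $T_a$. If it misses $S_c$, this is the last window it meets. If it misses $T_a$, then by (5) this is the first. Hence, for some block, the exceptional hyperedges weigh at most $2kR^2/h<\beta$.

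For this block, form the $k$-partition consisting of the sets $S_j\setminus S_{j+1}$, for $a\le j<c$, and the remaining vertices. Every hyperedge that it cuts belongs to some $I_j$, is exceptional, or belongs to $B=B_a\cap\dots\cap B_c$. By (4), $w(B)\le\iota+\sum_{e\in B}w_e\sigma_e$. The cost is therefore less than
$$\frac1k\sum_{j=a}^c v(S_j,T_j)+\beta<1,$$
which contradicts robustness. ∎

Now fix the marks. Put $\sigma'_e=k$ if $|e|_t\le R$, and $\sigma'_e=\sigma_e$ otherwise. Begin with each component as a *group* of its own. As long as possible, merge two groups $A,A'$ satisfying
$$\iota+\sum_{e\text{ meets }A\text{ and }A'}w_e\sigma'_e\ge1-2\beta. \tag{6}$$
A cell is *loose* if its members do not all end in the same group. Let $\ell$ be the total weight of the loose cells.

**Claim 4.2.** $\mathbf E\,\ell\le(1+kR2^R/\beta)\,h^2M/t$.

**Proof.** Let $J$ be a good loose cell, with $T$ as in the definition. Let $A'$ be the final group of $T$, and let $A$ be another final group containing members of $J$. Let $S$ be the union of those members.

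We have $v(S,T)\ge1-\beta$, whereas (6) fails for $A,A'$. Each hyperedge counted in $v(S,T)$ either is counted in (6) with at least the same coefficient, or contributes to the weight of a loose cell properly contained in $J$. So $J$ properly contains a loose cell of weight at least $\beta/(k2^R)$.

Repeating this argument, we find that every good loose cell contains a bad cell of at least that weight. The cells containing a given cell weigh at most $R$ in total, by the degree bound. Claim 4.1 now gives the result. ∎

Let $g$ be the number of merges. Let $U_1,\dots,U_u$ be the final groups containing no component of degree greater than $R$. The expected sum of the degrees of the components is at most $2M\sum_e w_ex_e<2M$. Hence
$$g+u\le m_t,\qquad \mathbf E(g+u)\ge(1-2/R)M .$$
By (2) and (4),
$$\sum_{i=1}^u\Big(\iota+\sum_{e\in\delta(U_i)}w_e\sigma'_e\Big)\ge u-k^2 .$$

Add to this the $g$ inequalities (6). A hyperedge that meets $q$ final groups is counted in exactly $|e|_t-q$ merges. It lies in at most $q$ of the sets $\delta(U_i)$, and it can lie in $q$ of them only if it contributes to $\ell$ or has $|e|_t>R$. Thus
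$$(1-2\beta)(g+u)-k^2\le\iota m_t+\sum_e w_e\Big(\sigma'_e+\frac kR\Big)(|e|_t-1)+k\ell .$$

If $e\notin Q$ and $x_e\le1/R$, then $\sigma'_e-\sigma_e\le k^2/R$. The other hyperedges weigh at most $w(Q)+R$, and each satisfies $(\sigma'_e-\sigma_e)(|e|_t-1)\le kR$. Taking expectations and dividing by $M$, we obtain
$$\Phi\ge1-2\beta-\frac{k^2+k+2}R-\frac{k^2+kR\,(w(Q)+R)+k\,\mathbf E\,\ell}M .$$
By Claim 4.2, the last fraction is at most $\beta$ when $t_0$ is large and $\xi$ is small. ∎

**Corollary 5.** *Let $0<\mu<\lambda/k$. There is a constant $C=C(k,\lambda,\mu)$ such that every $\lambda$-robust hypergraph on $m$ vertices satisfies $M(t)\le C(1+me^{-\mu t})$ for all $t\ge0$.*

**Proof.** Scale so that $\lambda=1$, and apply Lemma 4 with $Q=\emptyset$ and $\varepsilon=1-k\mu$. By (3), we have $M'\le-\mu M$ whenever $t\ge t_0$ and $M\ge1/\xi$. ∎

### 4.2. Hyperedges of bounded size

Theorem 2 is a special case of the next statement. For Theorem 1 it is essential that $\varepsilon_0$ does not depend on $r$.

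**Proposition 6.** *For every $\alpha\ge1$ there is $\varepsilon_0=\varepsilon_0(k,\alpha)>0$ such that the following holds for every fixed $r$. Call a partition admissible if it costs at most $\alpha$ and the hyperedges of size greater than $r$ in its cut-set weigh at most $\varepsilon_0$. A 1-robust hypergraph on $n$ vertices has $O(n^{\lfloor\alpha k\rfloor})$ admissible partitions.*

**Proof.** Put $d=\lfloor\alpha k\rfloor$ and choose $\mu,\mu'$ with
$$\frac\alpha{d+1}<\mu<\mu'<\frac1k .$$
Choose $\varepsilon_0\le1/(8k)$ with $(1-d\varepsilon_0)/k>\mu'$. Hyperedges of size greater than $r$ will be called *big*. An admissible partition stays admissible in any contraction in which it survives.

**Claim 6.1.** *The common refinement of $j\ge1$ admissible partitions has at most $2kr\alpha j$ parts.*

**Proof.** Pass to a nonempty subfamily maximizing the ratio $m/j$, where $j$ is its size and $m$ is the number of parts in its common refinement. Contract these parts. We may assume $m\ge k$.

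Every remaining hyperedge $e$ is cut by some number $j_e\ge1$ of the partitions. These alone have a common refinement with at least $|e|$ parts, so $|e|\le j_em/j$. We use this bound for the big hyperedges. By (1),
$$m/k\le\sum_e w_e|e|\le r\alpha j+\varepsilon_0m,$$
and the claim follows. ∎

**Claim 6.2.** *There are constants $m_0,c>0$ with the following property. Let $\Gamma$ be 1-robust with $m\ge m_0$ vertices. Let $\mathscr P$ be a nonempty family of admissible partitions such that each hyperedge $e$ is cut by a fraction $p_e\ge(|e|-1)/(2m)$ of them. Let $L$ be a set of hyperedges of weight at most $d\alpha$, whose big members weigh at most $d\varepsilon_0$. Then, for some $P_0\in\mathscr P$, at least $c|\mathscr P|/m$ members $P$ satisfy*
$$w\big((\delta(P)\cap\delta(P_0))\setminus L\big)\ge\mu .$$

**Proof.** Suppose not. Mark only the hyperedges outside $L$.

Corollary 5 applies, with rate $\mu'$, to $\Gamma$ with the big members of $L$ deleted. Omitting the marks on the other members of $L$ adds at most $rd\alpha t$ components in expectation. Therefore, for $t\ge1$,
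$$-M'(t)\le M(t-1)\le C\big(1+me^{-\mu'(t-1)}\big)+rd\alpha t. \tag{7}$$

For a lower bound, fix $e\notin L$. Let $X$ be the average, over the partitions $P\in\mathscr P$ that cut $e$, of
$$\exp\big(t\,w(\delta(P)\setminus L)\big)\cdot\mathbf 1[\delta(P)\text{ has no mark}] .$$
Then $\mathbf EX=1$. Also, $\mathbf EX^2$ is the average of $\exp\big(t\,w((\delta(P)\cap\delta(P'))\setminus L)\big)$ over pairs of these partitions. Since $p_e\ge1/(2m)$, our supposition gives
$$\mathbf EX^2\le e^{\mu t}+2ce^{\alpha t}.$$
Take $c=e^{-\alpha t}/2$. By the Cauchy–Schwarz inequality, $X>0$ with probability at least $e^{-\mu t}/2$. When this happens, $|e|_t\ge2$.

Since $|e|\le4mp_e$, the big hyperedges contribute at most $4\varepsilon_0m\le m/(2k)$ to the sum in (1). The others therefore weigh at least $m/(2kr)$. For large $m$, the hyperedges outside $L$ weigh at least $m/(3kr)$. By (3),
$$-M'(t)\ge\frac{me^{-\mu t}}{6kr}.$$
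As $\mu<\mu'$, this contradicts (7) if we choose first $t$ and then $m_0$ large enough. ∎

We now prove the following statement by induction on $i=0,\dots,d$. Suppose that $w(L)\le(d-i)\alpha$ and that the big members of $L$ weigh at most $(d-i)\varepsilon_0$. Then any family $\mathscr P$ of admissible partitions with $w(\delta(P)\setminus L)<(i+1)\mu$ has $O(n^i)$ members. The case $i=d$, $L=\emptyset$ is the proposition.

Let $\mathscr P$ be nonempty, put $s=\max(i,\tfrac12)$, and choose a contraction $\Gamma$ maximizing $|\mathscr P(\Gamma)|/m^s$. Comparison with $\Gamma/e$ shows that the fraction of $\mathscr P(\Gamma)$ cutting $e$ is at least
$$1-\Big(1-\frac{|e|-1}m\Big)^s\ge\frac{|e|-1}{2m}.$$
If $m<m_0$, the maximum is bounded by a constant. Otherwise Claim 6.2 applies.

If $i\ge1$, the partitions supplied by the claim satisfy the hypothesis for $i-1$, with $L\cup\delta(P_0)$ in place of $L$. Thus $c|\mathscr P(\Gamma)|/m=O(m^{i-1})$, and the maximum is again bounded.

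If $i=0$, the conclusion of the claim is impossible, so $|\mathscr P|=O(\sqrt n)$. Apply this bound after contracting the parts of the common refinement of $\mathscr P$. Claim 6.1 gives $|\mathscr P|=O(\sqrt{|\mathscr P|})$, so $|\mathscr P|=O(1)$. ∎

### 4.3. Hyperedges of arbitrary size

For parameters $t>0$ and $\gamma\in(0,1]$, define
$$\Psi(\Gamma)=M(t)+\gamma m,\qquad z_e=1-\frac{\Psi(\Gamma/e)}{\Psi(\Gamma)}=\frac{Mx_e+\gamma(|e|-1)}{\Psi(\Gamma)} .$$
Note that $\gamma m\le\Psi(\Gamma)\le2m$.

**Lemma 7.** *For every $\varepsilon\in(0,1)$ there are $t_0,\gamma,\xi>0$ such that the following holds for $t_0\le t\le10kt_0$. If $\Gamma$ is 1-robust, $m\ge1/\xi$ and $w(Q)\le\xi m$, then*
$$\sum_{e\notin Q}w_e\varphi_k(z_e)+\sum_{e\in Q}w_e\varphi_{k-1}(z_e)\ge1-\varepsilon .$$

**Proof.** Let $\beta=\varepsilon/2$, and take $t_0,\xi'$ from Lemma 4 with error $\beta$. Put $\gamma=\beta\exp(-40kt_0/\beta)$ and $\xi=\gamma\xi'$. We may assume that the left side is less than 1.

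Suppose that $\gamma m>\beta M$. Then $z_e\ge\beta(|e|-1)/(2m)$, so the average degree of a vertex is less than $4/\beta$. Counting only isolated vertices and using convexity, we get $M\ge m\exp(-4t/\beta)\ge\gamma m/\beta$, a contradiction.

Hence $\gamma m\le\beta M$. Lemma 4 applies, and $z_e\ge x_e/(1+\beta)$. By concavity, the left side is at least $(1-\beta)/(1+\beta)\ge1-\varepsilon$. ∎

For the rest of this section and in Section 5, fix
$$\varepsilon=\min\Big\{\frac1{36k^2},\ \frac{\varepsilon_0\big(k,\,1+\frac1{2k}\big)}{16k}\Big\}.$$
A hyperedge is *short* if it has fewer than $2k$ vertices. Let $b_P$ be the weight of the short hyperedges in $\delta(P)$. This weight cannot decrease under a contraction in which $P$ survives.

**Lemma 8.** *Fix $b\in(0,2]$. A 1-robust hypergraph on $n$ vertices has $O(n^k)$ partitions $P$ with $b_P\ge b$ and cost at most $1+\varepsilon b$.*

**Proof.** Let $\mathscr P$ be this family, assumed nonempty. Take the parameters of Lemma 7 for the error $\varepsilon b$, with $t=t_0$. Choose a contraction $\Gamma$ maximizing $|\mathscr P(\Gamma)|/\Psi(\Gamma)^k$. Since $\gamma m\le\Psi\le2m$, it suffices to prove that $|\mathscr P(\Gamma)|=O(m^k)$. We may assume $m\ge1/\xi$.

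Let $p_e$ be the fraction of $\mathscr P(\Gamma)$ that cuts $e$. By maximality and the bound on costs,
$$p_e\ge\varphi_k(z_e),\qquad\sum_e w_ep_e\le1+\varepsilon b\le2 .$$
Choose an integer $r\ge\max\{2k,\,4/(\gamma\xi)\}$, and let $Q$ consist of the hyperedges of size greater than $r$. These have $p_e\ge z_e\ge\gamma r/(2m)$, so $w(Q)\le\xi m$. Lemma 7 now yields
$$\sum_{e\in Q}w_e\big(p_e-\varphi_{k-1}(z_e)\big)\le2\varepsilon b .$$
From $1-p_e\le(1-z_e)^k$ we obtain
$$p_e-\varphi_{k-1}(z_e)\ge(1-p_e)^{1-1/k}-(1-p_e)\ge p_e(1-p_e)/k .$$
Consequently,
$$\sum_{e\in Q}w_e\min\{p_e,1-p_e\}\le4k\varepsilon b .$$

Let $H=\{e\in Q:p_e>1/2\}$. For at least half of the members $P$ of $\mathscr P(\Gamma)$, the symmetric difference of $\delta(P)\cap Q$ and $H$ weighs at most $8k\varepsilon b$.

The hypergraph $\Gamma-H$ is $\lambda'$-robust for $\lambda'=1-w(H)$. Each of these partitions satisfies
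$$b\le w(\delta(P)\setminus H)\le\lambda'+9k\varepsilon b,$$
so $\lambda'\ge b/2$. In $\Gamma-H$ they therefore cost at most $(1+18k\varepsilon)\lambda'\le(1+\frac1{2k})\lambda'$. The hyperedges of size greater than $r$ that they cut weigh at most $16k\varepsilon\lambda'\le\varepsilon_0\lambda'$. After division of the weights by $\lambda'$, Proposition 6 bounds their number by $O(m^k)$. ∎

It remains to arrange that short hyperedges carry a constant share of the cost. Let $\Gamma$ be a contraction of $G$ with $m\ge k$, and define
$$a_e=\binom{m-|e|}{k-1}\Big/\binom m{k-1},\qquad\rho_e=\binom{m-|e|+1}k\Big/\binom mk .$$
Put $\pi_e=2w_ea_e$ for short hyperedges and $\pi_e=w_ea_e$ for the others. With $\eta=\varepsilon/16$, let
$$H=\{e:m-|e|+1\le\eta m\},\qquad\lambda_0=\lambda_k-w(H).$$
Here $\lambda_k$ refers to $G$, so $\Gamma-H$ is $\lambda_0$-robust. For an optimal $k$-partition $P$ of $G$ surviving in $\Gamma$, put
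$$Y_P=\sum_{e\notin\delta(P)}\frac{w_e|e|}{m-|e|+1}.$$
We say that $P$ is *anchored* in $\Gamma$ if $b_P>Y_P/4$.

**Lemma 9.** *There are constants $m_0$ and $C$, depending only on $k$, such that for $m\ge m_0$:*

(i) $\displaystyle\sum_{e\notin\delta(P)}\pi_e/\rho_e-\sum_e\pi_e\ge Y_P/2-b_P$.

(ii) $\lambda_0\le CY_P$.

(iii) *If $P$ is anchored, then $0<\lambda_0/(4C)\le b_P\le2\lambda_0$ and $w(\delta(P)\setminus H)\le\lambda_0+\varepsilon b_P/2$.*

**Proof.** Isolating $k-1$ distinct random vertices costs at least $\lambda_k=w(\delta(P))$. Taking expectations gives
$$\sum_{e\in\delta(P)}w_ea_e\le\sum_{e\notin\delta(P)}w_e(1-a_e)\le(k-1)Y_P . \tag{8}$$

If $e\notin\delta(P)$, then $|e|\le m-k+1$. Hence $\rho_e>0$ and
$$\frac{a_e}{\rho_e}-1=\frac{|e|-k}{m-|e|+1}.$$
We claim that
$$\frac{\pi_e}{\rho_e}-\pi_e-w_e(1-a_e)\ge\frac{w_e|e|}{2(m-|e|+1)} .$$
For $|e|\ge2k$ this follows directly. For a short hyperedge, the left side is $w_e\big((k+1)|e|-2k+o(1)\big)/m$ as $m\to\infty$, and $(k+1)|e|-2k\ge|e|$. So the claim holds for large $m$.

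Sum the claim over $e\notin\delta(P)$. Since $\sum_{e\in\delta(P)}\pi_e\le\sum_{e\in\delta(P)}w_ea_e+b_P$, the first inequality in (8) gives (i).

For large $m$, every $e\notin H$ has $a_e\ge(\eta/2)^{k-1}$. By (8),
$$\lambda_0\le w(\delta(P)\setminus H)\le(k-1)(2/\eta)^{k-1}Y_P,$$
which is (ii).

Finally, $w(H\setminus\delta(P))\le2\eta Y_P$, and for large $m$ no short hyperedge lies in $H$. If $P$ is anchored, then
$$0<b_P\le w(\delta(P)\setminus H)=\lambda_0+w(H\setminus\delta(P))\le\lambda_0+\varepsilon b_P/2 .$$
Together with (ii), this proves (iii). ∎

**Proof of Theorem 1.** Let $\mathscr P$ contain one optimal $k$-partition for each minimum $k$-cut-set. Among the contractions with $m\ge k$, choose $\Gamma$ maximizing $|\mathscr P(\Gamma)|/\binom mk$. We must bound this ratio, so we may assume that $m\ge m_0$ and $|\mathscr P(\Gamma)|\ge2$.

Every $P\in\mathscr P(\Gamma)$ has $Y_P>0$. Otherwise $\delta(P)$ would contain all hyperedges of $\Gamma$, and no other minimum $k$-cut-set could survive.

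By maximality, at most $\rho_e|\mathscr P(\Gamma)|$ members leave $e$ uncut. Summing Lemma 9(i) therefore gives
$$\sum_{P\in\mathscr P(\Gamma)}(Y_P/2-b_P)\le0 .$$
A partition that is not anchored contributes at least $Y_P/4>0$. So some partition is anchored, and $\lambda_0>0$. By Lemma 9, each partition that is not anchored contributes at least $\lambda_0/(4C)$, and each anchored one contributes at least $-2\lambda_0$. Hence at least a fraction $1/(1+8C)$ of the members are anchored.

Divide the weights of $\Gamma-H$ by $\lambda_0$. For each anchored $P$, round $b_P/\lambda_0$ down to a power of two, say $b$. By Lemma 9(iii), $b$ belongs to a finite set depending only on $k$, and $P$ satisfies the conditions of Lemma 8 for this $b$. Thus $O(m^k)$ members are anchored, and $|\mathscr P(\Gamma)|=O(m^k)$. ∎

## 5. Algorithmic Implications

The two potentials used above, $\binom mk$ and $\Psi$, give the two phases of a contraction algorithm. Take $C$ from Lemma 9, and take $t_0,\gamma$ from Lemma 7 with error $\varepsilon/(4C)$. Let $m_0$ be a sufficiently large constant. One *run* proceeds as follows.

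1. Choose $j$ uniformly from $\{0,\dots,n-1\}$. Perform $j$ contractions, each time choosing a hyperedge with probability proportional to its current value of $\pi_e$. Stop early if $m<m_0$ or all $\pi_e$ vanish. Record one $k$-partition of the result, if there is one.
2. If $m\ge m_0$, delete $H$ and let $D$ be the average vertex degree of what remains. End the run if $D=0$. Otherwise fix $t=10t_0/D$. While $m\ge m_0$ and hyperedges remain, estimate every $\Psi(\Gamma/e)$, and contract a hyperedge chosen with probability proportional to $w_e$ times the $k$th power of its estimate.
3. If $m<m_0$, record all $k$-partitions of the current hypergraph.

The estimates are obtained by sampling. One set of marks yields the numbers $m_t-|e|_t+1$ for all $e$ in $O(p)$ operations. Each is at most $m-|e|+1$, whereas $\Psi(\Gamma/e)\ge\gamma(m-|e|+1)$. By Hoeffding's inequality, $O(\log p)$ samples give all the values $\Psi(\Gamma/e)^k$ within a factor $1\pm1/(6k)$, with probability at least $1-1/n$. A run therefore takes $O(np\log p)$ operations.

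**Proof of Theorem 3.** Fix an optimal $k$-partition $P$.

Suppose first that $P$ is anchored when Step 2 begins, on $m_1\ge m_0$ vertices. By (1) and Lemma 9(iii),
$$\lambda_0/k\le D\le w(\delta(P)\setminus H)+Y_P\le10\lambda_0 .$$
For the analysis, scale the weights so that $\lambda_0=1$. Then $t_0\le t\le10kt_0$. Let $b\ge1/(4C)$ be the value of $b_P$ at this moment.

Consider any iteration of Step 2 in which $P$ still survives, and put $A=\sum_{e\in\delta(P)}w_e(1-z_e)^k$. Short hyperedges have $z_e\le4k/(\gamma m)$, so $A\ge b/2$. The cost of $P$ is at most $1+\varepsilon b$. Lemma 7, with $Q=\emptyset$, gives
$$\sum_{e\notin\delta(P)}w_e\varphi_k(z_e)\ge A-2\varepsilon b\ge(1-4\varepsilon)A .$$
Since $(1-z)^{-1}-(1-z)^k\ge z+\varphi_k(z)\ge(1+1/k)\varphi_k(z)$, it follows that
$$\sum_{e\notin\delta(P)}w_e(1-z_e)^k\big((1-z_e)^{-k-1}-1\big)\ge\Big(1+\frac1{2k}\Big)A .$$

This margin absorbs the estimation error. Thus, when the estimates are accurate, the expectation of $\mathbf 1[P\text{ survives}]\,\Psi^{-k-1}$ does not decrease in the iteration. There are at most $n$ iterations, and $1\le\Psi\le2m_1$. So $P$ survives to Step 3 with probability at least $(1-1/n)^n(2m_1)^{-k-1}$.

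Now follow the contractions of Step 1 without regard to $j$. Let $\tau$ be the first time at which $P$ has been destroyed, $m<m_0$, $Y_P=0$, or $P$ is anchored. Let $m_1$ be the number of vertices at that time. By Lemma 9(i), the variable equal to $1/\binom mk$ while $P$ survives, and to zero afterwards, is a submartingale up to time $\tau$. Its expectation at time $\tau$ is therefore at least $1/\binom nk$.

Independently of these contractions, $j=\tau$ with probability $1/n$. Suppose that this happens and that $P$ survives.

- If $m_1<m_0$, then Step 3 records $P$.
- If $Y_P=0$, every $k$-partition of the current hypergraph has cut-set $\delta(P)$, and Step 1 records one.
- Otherwise $P$ is anchored, and it is recorded with probability $\Omega(m_1^{-k-1})$.

In every case the conditional probability is $\Omega\big(1/(n\binom{m_1}k)\big)$. Hence a run finds $\delta(P)$ with probability $\Omega(n^{-k-2})$.

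Perform $O(n^{k+2}\log n)$ independent runs, and return the cut-sets of the recorded partitions that are cheapest in $G$. Theorem 1 and a union bound complete the proof. ∎

## 6. Approximately Minimum Cuts

The count of cuts below the ratio $4/3$ in [8] rests on the *triple submodular inequality*
$$f(X)+f(Y)+f(Z)\ge f((Y\cap Z)\setminus X)+f((Z\cap X)\setminus Y)+f((X\cap Y)\setminus Z)+f(V\setminus(X\cup Y\cup Z)).$$
We show that this inequality gives Karger's exponent for every ratio, without an underlying graph. The proof adapts the recursion of the Sauer–Shelah lemma [15].

**Theorem 10.** *Fix $\alpha\ge1$. Let $f$ be a symmetric submodular function on an $n$-element set $V$, with $f(\emptyset)=0$, that satisfies the triple submodular inequality. Suppose that $f(S)\ge1$ for all $S\ne\emptyset,V$. Then $O(n^{\lfloor2\alpha\rfloor})$ sets satisfy $f(S)\le\alpha$.*

**Proof.** For $X\subseteq T\subseteq V$, let $f_T(X)=\min\{f(S):S\cap T=X\}$. Choosing minimizers shows that $f_T$ inherits all the hypotheses.

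For disjoint $A,B\subseteq T$, put $I(A,B)=f_T(A)+f_T(B)-f_T(A\cup B)$. The triple inequality, applied to the pairwise unions of three disjoint sets, says that $I(A,B\cup C)\ge I(A,B)+I(A,C)$. Hence, for $U\subseteq T$,
$$\sum_{u\in T\setminus U}I(U,\{u\})\le I(U,T\setminus U)=2f_T(U). \tag{9}$$

Let $d=\lfloor2\alpha\rfloor$. Choose $\theta\in(0,1)$ with $(d+1)(1-\theta)>2\alpha$, and put $q=4\alpha/\theta$. Let $\mathscr F(T,U)$ consist of the sets $X\subseteq T\setminus U$ with $f_T(X\cup W)\le\alpha$ for all $W\subseteq U$. We prove by induction on $|T\setminus U|$ that, whenever $f_T(U)\ge(1-\theta)|U|$,
$$|\mathscr F(T,U)|\le2^q\sum_{j=0}^{d-|U|}\binom{|T\setminus U|}j .$$
The theorem is the case $T=V$, $U=\emptyset$.

We may assume that the family has a member $X$. Symmetry and submodularity give $f_T(U)\le f_T(X)+f_T(X\cup U)\le2\alpha$, so $|U|\le d$. The bound is then clear if $|T\setminus U|\le q$.

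Otherwise (9) supplies $u\in T\setminus U$ with $I(U,\{u\})\le\theta$. It follows that
$$f_T(U+u)\ge f_T(U)+1-\theta,\qquad f_{T-u}(U)=f_T(U).$$
So the induction hypothesis applies to both $(T,U+u)$ and $(T-u,U)$.

The map $X\mapsto X-u$ sends $\mathscr F(T,U)$ into $\mathscr F(T-u,U)$. Every set with two preimages belongs to $\mathscr F(T,U+u)$. Therefore
$$|\mathscr F(T,U)|\le|\mathscr F(T-u,U)|+|\mathscr F(T,U+u)|,$$
and Pascal's identity completes the induction. ∎

## References

[1] C. Beideman, K. Chandrasekaran and W. Wang: Deterministic enumeration of all minimum $k$-cut-sets in hypergraphs for fixed $k$, *Proc. SODA*, 2022.

[2] K. Chandrasekaran and C. Chekuri: Hypergraph $k$-cut for fixed $k$ in deterministic polynomial time, *Mathematics of Operations Research*, **47** (2022).

[3] K. Chandrasekaran, C. Xu and X. Yu: Hypergraph $k$-cut in randomized polynomial time, *Mathematical Programming*, **186** (2021).

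[4] C. Chekuri and C. Xu: Computing minimum cuts in hypergraphs, *Proc. SODA*, 2017.

[5] Y. Cong and C. Xu: Sharp bounds on the number of small cuts, arXiv:2609.10255, 2026.

[6] K. Fox, D. Panigrahi and F. Zhang: Minimum cut and minimum $k$-cut in hypergraphs via branching contractions, *Proc. SODA*, 2019.

[7] M. Ghaffari, D. R. Karger and D. Panigrahi: Random contractions and sampling for hypergraph and hedge connectivity, *Proc. SODA*, 2017.

[8] M. X. Goemans and V. S. Ramakrishnan: Minimizing submodular functions over families of sets, *Combinatorica*, **15** (1995), 499–513.

[9] A. Gupta, D. G. Harris, E. Lee and J. Li: Optimal bounds for the $k$-cut problem, *Journal of the ACM*, **69** (2022).

[10] M. Henzinger and D. P. Williamson: On the number of small cuts in a graph, *Information Processing Letters*, **59** (1996), 41–44.

[11] D. R. Karger: Minimum cuts in near-linear time, *Journal of the ACM*, **47** (2000), 46–76.

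[12] D. R. Karger and C. Stein: A new approach to the minimum cut problem, *Journal of the ACM*, **43** (1996), 601–640.

[13] D. Kogan and R. Krauthgamer: Sketching cuts in graphs and hypergraphs, *Proc. ITCS*, 2015.

[14] H. Nagamochi, K. Nishimura and T. Ibaraki: Computing all small cuts in an undirected network, *SIAM Journal on Discrete Mathematics*, **10** (1997), 469–481.

[15] N. Sauer: On the density of families of sets, *Journal of Combinatorial Theory, Series A*, **13** (1972), 145–147.

[16] T. Vaughn: Faster minimum $k$-cut II: Improved randomized and deterministic algorithms for weighted graphs, arXiv:2609.27797, 2026.
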